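\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\II{\mathbb I}
\def\calB{\mathcal B}\def\calC{\mathcal C}\def\calJ{\mathcal J}
\def\bA{\mathbf A}\def\bb{\mathbf b}
\def\var{\mathsf{Var}}\def\cov{\mathsf{Cov}}\def\tr{\mathsf{tr}}
\def\eps{\varepsilon}

\begin{document}
\title{Sharp Coverage Guarantees for Prediction-powered Inference\\ by Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Kong and Xia combine several predictors into a mixture of experts (MOE), fit its $q$ weights on $n$ labelled observations, and use $N$ unlabelled observations to build a confidence set for a $p$-dimensional parameter. Their bound on undercoverage vanishes when $n\gg p^4(q+\log n)^2$ and $N\gg p^3n\log n$. We determine the sample sizes that the same procedure actually needs when the standardized score coordinates are bounded and Lipschitz in the weights. For $p\ge2$, coverage is at least the nominal level, with no error term, once $n\gtrsim q^2\log p+\log^3p$ and $N\gtrsim n\log p$. If either condition fails by a large constant factor, coverage can be close to zero. For $p=1$, $N\ge n$ and $q$ above a constant, the worst-case undercoverage has exact order $\min\{1,q/\sqrt n+n/N\}$. The linear expansion of the estimating function holds with a remainder free of $p$. The upper bounds need no differentiability in the weights, and they hold with $q$ replaced by an effective dimension, which equals one for linear mixtures.
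\end{abstract}

\noindent{\it Keywords:} Semi-supervised Learning, Model Averaging, Berry--Esseen Bound, Simultaneous Inference.

\section{Introduction}

In semi-supervised inference, a small labelled sample is supplemented by a large sample of covariates alone. Prediction-powered inference (PPI) \cite{ppi} imputes the missing responses with a black-box predictor and removes the resulting bias with the labelled data. The gain depends on the quality of the predictor, so it is natural to tune it. PPI++ \cite{ppipp} estimates a scalar weight, at a finite-sample cost studied in \cite{mani}, and \cite{xu,shan} aggregate several predictors.

Gu, Kong and Xia \cite{gkx} allow a general, possibly nonlinear, mixture of experts (MOE) indexed by $\beta\in\calB\subset\RR^q$. They choose $\beta$ by minimizing a sample variance, and they reuse the same labels to form a Bonferroni confidence set for an M-estimand in $\RR^p$. With $D$ the diameter of $\calB$, their main theorem bounds the undercoverage by
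\begin{equation}\label{eq:old}
O\bigg(\frac{p^2(q+\log(Dn))}{\sqrt n}+\sqrt{\frac{p^3n\log n}{N}}\bigg).
\end{equation}

Related work treats the two dimensions separately. For a scalar target, least-squares adjustment with a growing number of regressors is analyzed in \cite{zbc,ps}, and the excess variance of nonlinear fits in \cite{bel}. Qiu \cite{qiu} bounds the coverage error of covariate-adjusted Wald intervals, at best by $n^{-1/2}$ times a logarithm. More recently, \cite{cln} gave asymptotic guarantees for variance-minimizing fits, with and without cross-fitting. For many targets and no fitted weights, the condition $\log p=o(n^{1/3})$ is classical for simultaneous $t$-tests \cite{fhy}, and sharp Gaussian approximations under arbitrary covariance are now available \cite{cckk}. To our knowledge, the following questions remain open: \emph{how large can $p$ and $q$ jointly be before MOE-powered confidence sets lose coverage? What is the true order of the loss?}

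This paper answers both without changing the procedure. For $p\ge 2$, we show that the error term (\ref{eq:old}) can be deleted when $n\gtrsim q^2\log p+\log^3p$ and $N\gtrsim n\log p$. For fixed $q$, the admissible dimension thus grows from about $n^{1/4}$ to $\exp(cn^{1/3})$. For $p=1$, we obtain the error $O(q/\sqrt n+n/N)$. We then construct examples showing that each term is necessary. The term $q/\sqrt n$ deserves comment, since a fixed bias of that size would change two-sided coverage only by $O(q^2/n)$. In our example, the fitted mixture reacts to the sign of the sampling error and pushes the estimate further in the same direction.

Section~\ref{sec:main} states the results for general M-estimation. Section~\ref{sec:app} applies them to linear mixtures and to covariate-dependent gates, and Section~\ref{sec:disc} discusses their scope. The Appendix contains the proofs.

\section{MOE-powered Inference for M-Estimation}\label{sec:main}

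\subsection{The procedure}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\le n$, and independent copies $\tilde X_i$, $i\le N$, of $X$, where $n,N\ge2$. Let $P$, $P_n$ and $\tilde P_N$ denote the population, labelled and unlabelled averages, and put
$$G_n=\sqrt n(P_n-P),\qquad \tilde G_N=\sqrt N(\tilde P_N-P),\qquad \nu=n/N,\qquad L=\log(ep).$$
Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/(2p))$, so that $z\asymp\sqrt L$. Unless stated otherwise, $c,C>0$ depend only on $\alpha$.

The target $\theta_*\in\Theta\subset\RR^p$ solves $Pg_\theta=0$, where $g_\theta(x,y)$ is the gradient of a loss. Given mixtures $\{F_\beta:\beta\in\calB\}$ of the experts, define the imputed and residual gradients
$$h_\beta(x)=g_\theta(x,F_\beta(x)),\qquad m_\beta(x,y)=g_\theta(x,y)-h_\beta(x),$$
with the dependence on $\theta$ left implicit. The oracle weight $\beta_*$ minimizes $Q(\beta)=\tr\,\cov(m_\beta)$, and we write $m_*,h_*$ for $m_{\beta_*},h_{\beta_*}$. The estimate $\hat\beta$ is any measurable minimizer of the unbiased labelled-sample version $Q_n$ of $Q$. The MOE-powered estimating function is
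$$\hat\Psi(\theta)=P_nm_{\hat\beta}+\tilde P_Nh_{\hat\beta}.$$
Let $\hat\sigma_s^2$ and $\hat\varsigma_s^2$ be the unbiased sample variances of the $s$-th coordinate of $m_{\hat\beta}$ on the labelled data and of $h_{\hat\beta}$ on the unlabelled data. The two confidence sets of \cite{gkx} are
\begin{align*}
\calC_\alpha&=\big\{\theta:\sqrt n|\hat\Psi_s(\theta)|\le z\hat\sigma_s\ \text{ for all }s\in[p]\big\},\\
\tilde\calC_\alpha&=\big\{\theta:\sqrt n|\hat\Psi_s(\theta)|\le z(\hat\sigma_s^2+\nu\hat\varsigma_s^2)^{1/2}\ \text{ for all }s\in[p]\big\}.
\end{align*}
Restricting $\theta$ to a grid that contains $\theta_*$ does not affect coverage.

\subsection{Estimating the oracle MOE}

\begin{assumption}\label{as1}
The set $\calB\subset\RR^q$ is compact. There are $U,\tau_0,\tau_1>0$, $q_0\ge1$ and matrices $\bA(x)$ with $\|\bA(x)\|_{\rm op}\le1$ and $\EE\|\bA(X)\|_{\rm F}^2\le q_0$ such that, for all $\beta,\beta'\in\calB$ and all $(x,y)$,
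\begin{itemize}
\item[(a)] $\|m_\beta(x,y)\|\le U$;
\item[(b)] $\|m_\beta(x,y)-m_{\beta'}(x,y)\|\le\tau_1\|\bA(x)(\beta-\beta')\|$;
\item[(c)] $Q(\beta)-Q(\beta_*)\ge\tau_0\|\beta-\beta_*\|^2$.
\end{itemize}
\end{assumption}

With $\bA=\mathbf I_q$ and $q_0=q$, this is Assumption~1 of \cite{gkx} without its smoothness requirement. In general, $q_0$ counts the directions of $\beta$ that affect a single observation. We write $\varrho=U\tau_1/\tau_0$.

\begin{lemma}\label{lem:beta}
Under Assumption~\ref{as1}, for every $t\ge0$, we have $\|\hat\beta-\beta_*\|\le C\varrho\sqrt{(q_0+t)/n}$ with probability at least $1-e^{-t}$.
\end{lemma}

\subsection{Coverage of the confidence sets}

At $\theta=\theta_*$, let $\sigma_s^2=\var(m_{*,s})$ and $\varsigma_s^2=\var(h_{*,s})$, and put
$$v_s^2=\sigma_s^2+\nu\varsigma_s^2,\qquad \bar\sigma_s^2=\frac{v_s^2}{1+\nu},\qquad \omega=\max_s\frac{\nu\varsigma_s^2}{v_s^2}.$$
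Thus $\omega$ is the largest share of the variance that $\calC_\alpha$ ignores, and $\bar\sigma_s^2\ge\sigma_s^2/2$ when $N\ge n$.

\begin{assumption}\label{as2}
At $\theta=\theta_*$, all $\bar\sigma_s$ are positive and, pointwise for all $s,\beta,\beta'$,
$$|m_{*,s}-Pm_{*,s}|\vee|h_{*,s}-Ph_{*,s}|\le\kappa\bar\sigma_s,\qquad |m_{\beta,s}-m_{\beta',s}|\le\kappa\bar\sigma_s\|\bA(x)(\beta-\beta')\|/\varrho .$$
\end{assumption}

Note that $\kappa\ge1$ and $\omega\le\kappa^2n/N$. If $\|h_*\|\le U$ and the variances are positive, Assumption~\ref{as1} already gives Assumption~\ref{as2} with $\kappa=\max(2U,\tau_1\varrho)/\min_s\bar\sigma_s$. Conditions of this kind are implicit in \cite{gkx}, whose proof applies the Berry--Esseen theorem to each standardized coordinate and Bernstein's inequality to $h_*$. Some such condition is needed: the $t$-interval for a Bernoulli$(n^{-2})$ mean has coverage tending to zero. Define
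$$\tilde\eps=\kappa\bigg(q_0\sqrt{\frac Ln}+\sqrt{\frac{L^3}{n\wedge N}}\bigg),\qquad \eps=\tilde\eps+L\omega .$$

\begin{theorem}[M-estimation]\label{thm:main}
Suppose Assumption~\ref{as1} holds at $\theta$. For every $t\ge1$, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:exp}
\sqrt n\big(\hat\Psi(\theta)-Pg_\theta\big)=G_nm_*+\sqrt\nu\,\tilde G_Nh_*+R,\qquad
\|R\|\le C\tau_1\varrho\bigg(\frac{q_0+t}{\sqrt n}+\sqrt{\frac{t(q_0+t)}N}\bigg).
\end{equation}
Suppose Assumptions~\ref{as1} and \ref{as2} hold at $\theta_*$.
\begin{itemize}
\item[(i)] If $p=1$, then $|\PP(\theta_*\in\calC_\alpha)-(1-\alpha)|\le C\eps$.
\item[(ii)] If $p\ge2$ and $\eps\le c$, then $\PP(\theta_*\in\calC_\alpha)\ge1-\alpha$.
\end{itemize}
In particular, $\PP(\theta_*\in\calC_\alpha)\ge1-\alpha-C\eps$ for all $n,N,p,q$.
\end{theorem}

The wider set $\tilde\calC_\alpha$ does not pay the term $L\omega$.

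\begin{theorem}[M-estimation+]\label{thm:plus}
Under Assumptions~\ref{as1} and \ref{as2}, the coverage statements of Theorem~\ref{thm:main} hold for $\tilde\calC_\alpha$ with $\tilde\eps$ in place of $\eps$.
\end{theorem}

\begin{remark}
For $N\ge n$ and $t\asymp\log n$, the remainder in (\ref{eq:exp}) is $O((q+\log n)/\sqrt n)$, against $O(p(q+\log(Dn))/\sqrt n)$ in \cite{gkx}. The coverage bound improves on (\ref{eq:old}) even without coordinatewise information. Indeed, for fixed $U,\tau_0,\tau_1$ and balanced variances $\bar\sigma_s^2\asymp1/p$, the automatic choice $\kappa\asymp\sqrt p$ gives $\eps\lesssim\sqrt{pL}(q+L)/\sqrt n+pLn/N$.
\end{remark}

\subsection{Sharpness}

Fix a sufficiently large absolute constant $C_*$. Consider all problems that satisfy Assumptions~\ref{as1} and \ref{as2} with a convex $\calB\subset\RR^q$, with $\bA=\mathbf I_q$, and with $U,\tau_1,\tau_0^{-1},\kappa\le C_*$. Let $\Pi=\Pi(n,N,p,q)$ be the infimum of $\PP(\theta_*\in\calC_\alpha)$ over these problems.

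\begin{theorem}[worst-case coverage]\label{thm:sharp}
Let $N\ge n$.
\begin{itemize}
\item[(i)] If $p=1$ and $n,q\ge C$, then
$$1-\alpha-\Pi\asymp\min\Big\{1,\ \frac q{\sqrt n}+\frac nN\Big\}.$$
\item[(ii)] Let $p\ge2$ and $E=(q^2L+L^3)/n+nL/N$. If $E\le c$, then $\Pi\ge1-\alpha$. For every $\gamma>0$ there is $C_\gamma$, depending on $\alpha$ and $\gamma$, such that $\Pi\le\gamma$ whenever $n,E\ge C_\gamma$.
\end{itemize}
\end{theorem}

\section{Applications}\label{sec:app}

Let $N\ge n$ and $g_\theta(x,y)=\bb(x)\{\mu(\theta^\top\bb(x))-y\}$, with regressors $\bb(x)\in\RR^p$ and inverse link $\mu$. This covers mean estimation and the estimating equations of linear and logistic regression. Here $m_\beta=(F_\beta-y)\bb$. Let $\mathbf f=(f_1,\dots,f_K)^\top$ be the experts. Assume that $\|\bb\|_\infty$, $\|\mathbf f\|_\infty$, $|Y|$ and $|\mu(\theta_*^\top\bb)|$ are at most $C_0$, that $\min_s\sigma_s\ge1/C_0$, and that
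$$Q(\beta)-Q(\beta_*)\ge\lambda_0\,p\,\|\beta-\beta_*\|^2\qquad\text{for some }\lambda_0\in(0,1].$$
Constants in this section may depend on $C_0$. In both examples, $U\asymp\sqrt p$ and $\omega\lesssim n/N$.

\subsection{Linear mixtures}

Let $F_\beta=\beta^\top\mathbf f$ with $\|\beta\|_1\le C_0$, and take $\bA=\mathbf f^\top/(C_0\sqrt K)$. We may then choose $q_0=1$, $\tau_1\asymp\sqrt{pK}$, $\varrho\asymp\sqrt K/\lambda_0$ and $\kappa\asymp K/\lambda_0$, so that
$$\eps\lesssim\frac{KL^{3/2}}{\lambda_0\sqrt n}+\frac{Ln}N.$$
For the mean, the growth condition follows from $\cov(\mathbf f)\succeq\lambda_0\mathbf I_K$ and the convexity of $\calB$. With $\lambda_0$ fixed, the coverage error is $O(K/\sqrt n+n/N)$. For comparison, \cite{gkx} obtain $O(K^2\log n/\sqrt n+\sqrt{n\log n/N})$ with unconstrained weights. For logistic regression with $p\ge2$, coverage is at least $1-\alpha$ once $n\gtrsim\lambda_0^{-2}K^2\log^3p$ and $N\gtrsim n\log p$.

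\subsection{Covariate-dependent gates}

Softmax gating is raised in \cite{gkx} as a problem for future work. Let $F_\beta(x)=\sum_kw_k(x)f_k(x)$, where $w(x)$ is the softmax of the scores $(\beta_1^\top\mathbf u(x),\dots,\beta_{K-1}^\top\mathbf u(x),0)$ and $\|\mathbf u(x)\|\le1$. The gradient of $F_\beta$ in the scores has entries $w_k(f_k-F_\beta)$, hence norm at most $2C_0$. We may therefore take $\bA=\mathbf I_{K-1}\otimes\mathbf u^\top$, $q_0=K-1$, $\tau_1\asymp\sqrt p$ and $\kappa\asymp1/\lambda_0$. This gives
$$\eps\lesssim\frac{\sqrt L\,(K+L)}{\lambda_0\sqrt n}+\frac{Ln}N.$$
The number of gating features enters only through the curvature $\lambda_0$.

\section{Discussions}\label{sec:disc}

Theorem~\ref{thm:sharp} shows that, in the worst case, reusing the labels is safe up to $q\asymp\sqrt{n/\log p}$ and no further. The lower bounds concern this procedure; they do not apply to methods that split the sample. The examples that force the dependence on $q$ route among exponentially many experts, and structured families can do better, as $q_0$ reflects. We have kept the boundedness and quadratic growth conditions of \cite{gkx}, so heavy tails and non-identifiable gates are not covered.

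\appendix
\section{Proof of Lemmas and Theorems}

\subsection{Tools}

Write $\bar\Phi=1-\Phi$. Besides the McDiarmid and Efron--Stein inequalities, we use the following known facts.

\begin{itemize}
\item[(F1)] Talagrand's comparison inequality \cite[Section 8.6]{ver}. If $0\in T\subset\RR^q$, $Y_0=0$ and $\|Y_t-Y_{t'}\|_{\psi_2}\le\|t-t'\|$, then $\EE\sup_T|Y_t|\le C\,\EE\sup_T\langle Z,t\rangle$ for standard Gaussian $Z$.
\item[(F2)] Let $S=\sum_i\xi_i$ have unit variance, where the $\xi_i$ are independent, centered and bounded by $b$. If $x\ge0$ and $b(1+x)\le c$, then $|\log\{\PP(S>x)/\bar\Phi(x)\}|\le Cb(1+x^3)$ \cite{feller}.
\item[(F3)] Let $S$ be as in (F2), with $\xi_i$ a function of the $i$-th of several independent observations. For a statistic $\Delta$, let $\Delta^{(i)}$ be its value when that observation is replaced by an independent copy, and put $[\Delta]=\|\Delta\|_{L_2}+(\sum_i\|\Delta-\Delta^{(i)}\|_{L_2}^2)^{1/2}$. By \cite[Theorem 2.1]{cs} and Cauchy--Schwarz,
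$$\sup_x|\PP(S+\Delta\le x)-\Phi(x)|\le6.1\,b+[\Delta].$$
\item[(F4)] For $n$ i.i.d.\ variables in an interval of length $\ell$, the sample and population standard deviations differ by at most $\ell\sqrt{2u/(n-1)}$ with probability at least $1-2e^{-u}$ \cite[Theorem 10]{mp}.
\item[(F5)] A centered Gaussian vector satisfies $\PP(\|Z\|_\infty\le z)\ge\prod_s\PP(|Z_s|\le z)$ \cite{sidak}.
\item[(F6)] For integers $0\le j\le n/4$, $\PP(\mathrm{Bin}(n,1/4)\le j)\ge\bar\Phi(\sqrt{2n\,\mathrm{kl}(j/n)})$, where $\mathrm{kl}(u)$ is the Kullback--Leibler divergence of Bernoulli$(u)$ from Bernoulli$(1/4)$ \cite{zs}.
\end{itemize}
Since $y\le\Phi'(y)/\bar\Phi(y)\le1+y$ for $y\ge0$, we also have
\begin{equation}\label{eq:mills}
e^{(y^2-x^2)/2}\le\bar\Phi(x)/\bar\Phi(y)\le e^{(1+y)(y-x)},\qquad0\le x\le y.
\end{equation}

The next lemma controls vector-valued processes with no dependence on the dimension of their range. Write $O_i=(X_i,Y_i)$ and, for $\delta>0$, $w_\delta(r)=\max\{\delta,r^{3/2}\delta^{-1/2}\}$. Note that $w_\delta(r)\ge r$.

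\begin{lemma}\label{lem:proc}
Let $k_\beta(o,o')$ be symmetric kernels with values in a Euclidean space, such that $k_{\beta_*}=0$ and
$\|k_\beta-k_{\beta'}\|\le\|\bA(x)(\beta-\beta')\|+\|\bA(x')(\beta-\beta')\|$. Put
$$\mathbb X_\beta=\sqrt n\Big\{\tbinom n2^{-1}\sum_{i<j}k_\beta(O_i,O_j)-\EE k_\beta\Big\},\qquad V=\sup_{\beta\in\calB}\frac{\|\mathbb X_\beta\|}{w_\delta(\|\beta-\beta_*\|)}.$$
Then $\EE V\le C\sqrt{q_0}$, and replacing one observation changes $V$ by at most $8/\sqrt n$. Consequently $V\le C\sqrt{q_0+t}$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$, let $\epsilon_i$ be independent random signs, and take suprema over $\|\beta-\beta_*\|\le r$. A U-statistic is an average, over permutations, of means of $n'$ independent terms. Jensen's inequality and symmetrization therefore give
$$\EE\sup\|\mathbb X_\beta\|\le C\,\EE\sup Y_\beta,\qquad Y_\beta=\Big\|\frac1{\sqrt{n'}}\sum_{i\le n'}\epsilon_ik_\beta(O_{2i-1},O_{2i})\Big\|.$$
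Condition on the data and let $\mathbf M=(2n')^{-1}\sum_{i\le2n'}\bA(X_i)^\top\bA(X_i)$. For Euclidean vectors $a_i$, the Kahane--Khintchine inequality bounds the $\psi_2$-norm of $\|\sum\epsilon_ia_i\|$ by $C(\sum\|a_i\|^2)^{1/2}$. Hence $\|Y_\beta-Y_{\beta'}\|_{\psi_2}\le C\|\mathbf M^{1/2}(\beta-\beta')\|$, and (F1) yields
$$\EE\sup\|\mathbb X_\beta\|\le Cr\,\EE\sqrt{\tr\,\mathbf M}\le Cr\sqrt{q_0}.$$
Summing over the shells with radii $2^j\delta$ gives $\EE V\le C\sqrt{q_0}\sum_{j\ge0}2^{-j/2}$. Each observation enters a fraction $2/n$ of the pairs, and $\|k_\beta\|\le2w_\delta(\|\beta-\beta_*\|)$. This gives the bounded differences, and McDiarmid's inequality gives the tail bound.
\end{proof}

The lemma also covers sample means, on either sample, through kernels $\phi_\beta(o)+\phi_\beta(o')$.

We next need a Gaussian approximation at the Bonferroni threshold. Sharp bounds over all rectangles are given in \cite{cckk}. The weak form below suffices, and it has a short proof by Lindeberg's method with stable derivative weights, in the manner of \cite{dz}.

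\begin{lemma}\label{lem:clt}
Let $S=\sum_i\xi_i\in\RR^p$ have unit coordinate variances, where the $\xi_i$ are independent and centered, $\|\xi_i\|_\infty\le b$, and $d_i^2=\max_s\var(\xi_{is})$ satisfies $\sum_id_i^2\le2$. Let $Z\sim\mathcal N(0,\cov S)$. If $0<\gamma\le c$, $bL^{3/2}\le\gamma^4$ and $|x-z|\le\gamma/\sqrt L$, then
$$|\PP(\|S\|_\infty\le x)-\PP(\|Z\|_\infty\le z)|\le C\gamma.$$
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt L/\gamma$, $\psi(u)=e^{\lambda(u-x)}+e^{\lambda(-u-x)}$, $\Lambda(y)=\sum_s\psi(y_s)$ and $f=e^{-\Lambda}$. Since $|\exp(-e^u)-\II\{u\le0\}|\le e^{-|u|}$, comparing products factor by factor gives
$$|f(y)-\II\{\|y\|_\infty\le x\}|\le\sum_{s}\sum_\pm e^{-\lambda|\pm y_s-x|}.$$
By (\ref{eq:mills}), $\bar\Phi(x)\le C/p$ and $\Phi'(x)\le C\sqrt L/p$. With (F2), this gives, for $0\le u<x$,
$$\PP(|\pm S_s-x|\le u)\le C(u\sqrt L+\gamma^4)e^{(1+x)u}/p.$$
Integrate against $\lambda e^{-\lambda u}du$, using $\lambda\ge2(1+x)$. We get $\EE e^{-\lambda|\pm S_s-x|}\le C\gamma/p+e^{-\lambda x}\le C\gamma/p$. The same holds for $Z$. So replacing the indicator by $f$ costs $C\gamma$ for both vectors.

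Let $\pi_s(y)=\psi(y_s)/\Lambda(y)$. From $|\psi^{(j)}|\le\lambda^j\psi$ and Jensen's inequality,
$$|\nabla^3f(y)[\zeta,\zeta,\zeta]|\le\lambda^3(\Lambda+3\Lambda^2+\Lambda^3)e^{-\Lambda}\sum_s\pi_s(y)|\zeta_s|^3\le C\lambda^3\sum_s\pi_s(y)|\zeta_s|^3.$$
If $\lambda\|\zeta\|_\infty\le1$, then $\pi_s(y+t\zeta)\le e^2\pi_s(y)$ for $t\in[0,1]$. The remainder in the second-order expansion of $f(y+\zeta)$ is therefore at most
$$C\lambda^3\sum_s\pi_s(y)|\zeta_s|^3+C\lambda^6\|\zeta\|_\infty^6\II\{\lambda\|\zeta\|_\infty>1\}.$$
Replace the $\xi_i$ one at a time by independent Gaussian vectors with the same covariances. In each step $y$ and $\zeta$ are independent, so the first term has mean at most $C\lambda^3bd_i^2$. The second term vanishes for $\zeta=\xi_i$, and has mean at most $C\lambda^6L^3b^4d_i^2$ for the Gaussian copy. Hence $|\EE f(S)-\EE f(Z)|\le C(\gamma+\gamma^{10})$. Finally, moving the threshold for $Z$ from $x$ to $z$ costs at most $2p|\Phi(x)-\Phi(z)|\le C\gamma$.
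\end{proof}

\subsection{Proof of Lemma~\ref{lem:beta}}

As in \cite{bel}, we view $Q_n(\beta)$ as a U-statistic, with kernel $\ell_\beta(o,o')=\frac12\|m_\beta(o)-m_\beta(o')\|^2$. By (a) and (b), $(\ell_\beta-\ell_{\beta_*})/(2U\tau_1)$ satisfies the conditions of Lemma~\ref{lem:proc}. Let $V_0$ be the corresponding supremum for $\delta=\varrho\sqrt{(q_0+t)/n}$, and put
$$\hat d=\|\hat\beta-\beta_*\|,\qquad\Gamma=\max\{1,2V_0/\sqrt{q_0+t}\}.$$
From $Q_n(\hat\beta)\le Q_n(\beta_*)$ and (c), we get $\hat d^2\le2\varrho V_0w_\delta(\hat d)/\sqrt n\le\Gamma\delta\,w_\delta(\hat d)$. Considering $\hat d\le\delta$ and $\hat d>\delta$ separately, we find that on every outcome
\begin{equation}\label{eq:loc}
\hat d\le\Gamma^2\delta,\qquad w_\delta(\hat d)\le\Gamma^3\delta.
\end{equation}
By Lemma~\ref{lem:proc}, $\Gamma\le C$ with probability at least $1-e^{-t}$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:plus}}

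\noindent{\it Step 1: the expansion.} Since $m_\beta+h_\beta=g_\theta$, the identity in (\ref{eq:exp}) holds with
$$R=(\sqrt\nu\,\tilde G_N-G_n)(h_{\hat\beta}-h_*).$$
Apply Lemma~\ref{lem:proc} to $\phi_\beta=(h_\beta-h_*)/\tau_1$ and use (\ref{eq:loc}). With probability at least $1-2e^{-t}$, we have $\hat d\le C\delta$ and $\|G_n(h_{\hat\beta}-h_*)\|\le C\tau_1\delta\sqrt{q_0+t}$. Given the labelled data, McDiarmid's inequality gives $\|\tilde G_N(h_{\hat\beta}-h_*)\|\le\tau_1\hat d(1+\sqrt{2t})$ with probability at least $1-e^{-t}$. This proves (\ref{eq:exp}).

\medskip\noindent{\it Step 2: an envelope for the studentized statistic.} Set $\theta=\theta_*$. We treat both confidence sets together; for $\tilde\calC_\alpha$, read $\omega$ as $0$, so that $\eps=\tilde\eps$. Let $\hat v_s$ be the factor multiplying $z$ in the definition of the set, and let $\hat v_{*,s}$ be the same factor computed at $\beta_*$. Define
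$$S_s=\frac{G_nm_{*,s}+\sqrt\nu\,\tilde G_Nh_{*,s}}{v_s},\qquad T_s=\frac{\sqrt n|\hat\Psi_s(\theta_*)|-z\hat v_s}{v_s}.$$
The set covers $\theta_*$ exactly when all $T_s\le0$. The vector $S=\sum_{i\le n+N}\xi_i$ has unit coordinate variances, and $\|\xi_i\|_\infty\le b:=\kappa/\sqrt{n\wedge N}$. Its summands form two i.i.d.\ blocks, so $\sum_id_i^2\le2$.

Let $V_s$ and $\tilde V_s$ be the suprema of Lemma~\ref{lem:proc} for $\phi_\beta=\varrho(h_{\beta,s}-h_{*,s})/(\kappa\bar\sigma_s)$ on the two samples. By (\ref{eq:loc}), $|R_s|/v_s\le\kappa(V_s+\tilde V_s)\Gamma^3\delta/\varrho$. The sample standard deviation is a seminorm bounded by $\sqrt2$ times the supremum norm, so $|\hat v_s-\hat v_{*,s}|\le\sqrt2\kappa v_s\hat d/\varrho$. Thus, on every outcome,
\begin{equation}\label{eq:env}
\big|T_s-(|S_s|-z)\big|\le C\kappa\Gamma^3(V_s+\tilde V_s+z)\sqrt{\frac{q_0+t}n}+z\Big|\frac{\hat v_{*,s}}{v_s}-1\Big|.
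\end{equation}

\medskip\noindent{\it Step 3: the case $p=1$.} The minimizer $\hat\beta$ may jump when one observation changes. Following an idea of \cite{sz}, we therefore apply (F3) to the envelope rather than to the remainder.

Call $H\ge0$ \emph{regular} if $\EE H\le C$, and if replacing a labelled or an unlabelled observation changes $H$ by at most $C/\sqrt n$ or $C/\sqrt N$, respectively. The squares of these bounds sum to a constant, so $\PP(H>C+u)\le e^{-cu^2}$. By the mean value theorem, for $B\ge1$,
\begin{equation}\label{eq:reg}
\big[(1+H)^4\big]\le C,\qquad\big[(1+H)^4\min\{1,(H-B+1)_+\}\big]\le Ce^{-cB^2}.
\end{equation}
For the second bound, note that the statistic and all its differences vanish unless $H\ge B-C$.

Take $t=0$. By Lemma~\ref{lem:proc}, $H=(V_0+V_1+\tilde V_1)/\sqrt{q_0}$ is regular. With $W=\hat v_{*,1}^2/v_1^2$, (\ref{eq:env}) gives
\begin{equation}\label{eq:env1}
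\big|T_1-(|S|-z)\big|\le\Delta:=C\kappa\frac{q_0}{\sqrt n}(1+H)^4+z|W-1|.
\end{equation}
Here $W=(n-1)^{-1}\sum_{i<j\le n}(\xi_i-\xi_j)^2$, plus the analogous unlabelled sum in the case of $\tilde\calC_\alpha$, and $\EE W=1-\omega$. Replacing $\xi_i$ by $\xi_i'$ changes each $(\xi_i-\xi_j)^2$ by at most $2(\xi_i^2+\xi_i'^2+\xi_j^2)$. So $\|W-W^{(i)}\|_{L_2}\le6b\|\xi_i\|_{L_2}$, and Efron--Stein gives
\begin{equation}\label{eq:W}
\big[\,|W-1|\,\big]\le\omega+12b.
\end{equation}
Hence $[\Delta]\le C\eps$. By (\ref{eq:env1}),
$$1-\PP(S+\Delta>z)-\PP(-S+\Delta>z)\le\PP(T_1\le0)\le\PP(S-\Delta\le z)-\PP(S+\Delta<-z).$$
By (F3), both bounds equal $1-\alpha+O(\eps)$. This proves (i).

\medskip\noindent{\it Step 4: the case $p\ge2$.} Let $\eps\le c$ and $t=\log(e/\eps)$. By Lemma~\ref{lem:proc}, (F4) and a union bound, with probability at least $1-C\eps$ we have $\Gamma\le C$ and, for all $s$,
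$$V_s+\tilde V_s\le C\sqrt{q_0+L+t},\qquad\Big|\frac{\hat v_{*,s}}{v_s}-1\Big|\le C\kappa\sqrt{\frac{L+t}{n\wedge N}}+\omega.$$
On this event, the right side of (\ref{eq:env}) is at most $Ct\eps/\sqrt L\le\eps^{1/4}/\sqrt L$. Also $bL^{3/2}\le\eps$. Lemma~\ref{lem:clt} with $\gamma=\eps^{1/4}$, followed by (F5), shows that the coverage is at least
$$\PP\big(\|S\|_\infty\le z-\gamma/\sqrt L\big)-C\eps\ge(1-\alpha/p)^p-C\eps^{1/4}.$$
For $p\ge2$, $(1-\alpha/p)^p\ge(1-\alpha/2)^2=1-\alpha+\alpha^2/4$. This proves (ii) for small $c$. The last assertion of Theorem~\ref{thm:main} is trivial for $\eps>c$ once $C\ge1/c$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The lower bounds on $\Pi$ follow from Theorem~\ref{thm:main}, so it remains to construct problems with poor coverage. All of them use the loss $\frac12\|\theta-y\,\bb(x)\|^2$, for which
$$\theta_*=\EE[Y\bb(X)],\qquad m_\beta=(F_\beta-Y)\bb,\qquad h_\beta=\theta-F_\beta\bb.$$
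In each example, the coordinates of $\bb$ are $O(p^{-1/2})$ and $\bar\sigma_s\asymp p^{-1/2}$. Moreover, $Y$ and $F_\beta$ are bounded and $F_\beta$ is Lipschitz in $\beta$, with absolute constants. Thus only condition (c) needs checking, and it is vacuous in Steps 1 and 2, where $\calB$ is a point. In arguments for part (ii), constants may also depend on $\gamma$, and $n$ is large in terms of them.

\medskip\noindent{\it Step 1: the term $L^3/n$.} Let $Y\equiv1$ and $F\equiv0$, and let $\sqrt p\,\bb$ have independent Bernoulli$(1/4)$ coordinates. Put $\upsilon(u)=u(1-u)$, and let $d\in(0,1/4)$ solve $(n-1)d^2=z^2\upsilon(1/4-d)$. Then $d\ge\min\{1/8,z/(4\sqrt n)\}$, so $nd^3$ is large when $n$ and $L^3/n$ are large. A coordinate rejects $\theta_*$ if its count is at most $j$, the largest integer strictly below $n(1/4-d)$.

We have $\mathrm{kl}''=1/\upsilon$, and $(1/\upsilon)'\le-3$ on $(0,1/4]$. Therefore
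$$2\,\mathrm{kl}(1/4-d)=2\int_0^d\frac{d-x}{\upsilon(1/4-x)}\,dx\le\frac{d^2}{\upsilon(1/4-d)}-2d^3.$$
On $(0,1/4]$, also $2\,\mathrm{kl}\le1$ and $|\mathrm{kl}'(u)|\le\log(1/u)$. So moving from $1/4-d$ to $j/n$ increases $2n\,\mathrm{kl}$ by at most $6$ if $d\le1/8$ and $n\ge16$, and by at most $2\log(en)$ in any case. For large $n$ and $nd^3$, it follows that $2n\,\mathrm{kl}(j/n)\le z^2-nd^3$.

By (F6) and (\ref{eq:mills}), each coordinate rejects with probability at least $\alpha e^{nd^3/2}/(2p)$. By independence, the coverage is at most $\exp(-\alpha e^{nd^3/2}/2)$. This is at most $\gamma$ when $L^3\ge C_1n$, for a suitable $C_1$. In part (ii) we may henceforth assume
\begin{equation}\label{eq:L}
L^3\le C_1n.
\end{equation}

\medskip\noindent{\it Step 2: the term $nL/N$.} Let $Y\equiv2$ and $F\equiv1$, and let $\sqrt p\,\bb$ have independent Rademacher coordinates. Then $\sqrt{np}\,\hat\Psi_s(\theta_*)=\sqrt{1+\nu}\,S_s$ and $\sqrt p\,\hat\sigma_s\le1+1/n$. So coordinate $s$ rejects if $|S_s|>x:=z(1+1/n)/\sqrt{1+\nu}$. For $p=1$, (F3) with $\Delta=0$ gives
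\begin{equation}\label{eq:nu}
1-\alpha-\Pi\ge c\nu-C/\sqrt n.
\end{equation}
In general, $z^2-x^2\ge z^2(\nu/2-3/n)$. If (\ref{eq:L}) holds and $L\nu$ is large, (F2) and (\ref{eq:mills}) show that each coordinate rejects with probability at least $ce^{z^2\nu/4}/p$. By independence, the coverage is at most $\gamma$ once $L\nu$ is large enough.

\medskip\noindent{\it Step 3: a family that routes among many experts.} We use an exponential packing of directions, a device known from lower bounds for empirical risk minimization \cite{feld}. For $2\le k\le q\wedge n$, let
$$\calB=\{(r,ru):0\le r\le1,\ u\in\RR^{k-1},\ \|u\|\le1\},$$
viewed as a convex subset of $\RR^q$. The unit ball of $\RR^{k-1}$ contains at least $8^{k-1}\ge2^{k+1}$ points $u_j$ at mutual distances at least $1/8$. Let $\chi$ be a smooth radial function with values in $[0,1]$ and an absolute Lipschitz constant, with $\chi(0)=1$ and $\chi(u)=0$ for $\|u\|\ge1/16$.

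Let $X$ contain Rademacher variables $\eta_0,\eta_1$ and an index $I$ uniform on $[k]$, independent of each other and of all other variables. Given at least two and at most $2^{k+1}$ experts $f_j$, bounded by $2$, set
$$F_{(r,ru)}=r\phi_u,\qquad\phi_u=\eta_0+\sum_j\chi(u-u_j)f_j.$$
The gradient in $\beta$ is $(\phi_u-u^\top\nabla\phi_u,\nabla\phi_u)$, so $F_\beta$ is Lipschitz with an absolute constant. The family consists exactly of the functions $r\phi$ with $\phi=\eta_0+\rho f_j$ and $r,\rho\in[0,1]$. In both uses below, $Q(\beta)-Q(0)\ge r^2\ge\|\beta\|^2/2$, so (c) holds with $\beta_*=0$.

The empirical criterion is quadratic in $r$:
$$\tfrac{n-1}n\{Q_n(\beta)-Q_n(0)\}=-2r\calJ_1(\phi)/\sqrt n+r^2\calJ_2(\phi).$$
Suppose that $\calJ_2\ge1/2$ and $\calJ_1\le\sqrt n/2$ for all $\phi$, and that $\max\calJ_1>0$. Then every minimizer satisfies
\begin{equation}\label{eq:erm}
\hat\phi\in\arg\max_\phi\frac{\calJ_1(\phi)}{\sqrt{\calJ_2(\phi)}},\qquad\hat r=\frac{\calJ_1(\hat\phi)}{\sqrt n\,\calJ_2(\hat\phi)}.
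\end{equation}

For $\pi\in\{\pm1\}^k$, put $e_\pi=\eta_1\pi_I$. Let $\zeta\in\{0,\pm1\}$ be independent of $(\eta_1,I)$, with $\PP(\zeta\ne0)\ge1/4$. Define
$$M(\zeta)=\max_\pi G_n(e_\pi\zeta)=\max_\pi|G_n(e_\pi\zeta)|=\frac1{\sqrt n}\sum_{l\le k}\Big|\sum_{i:I_i=l}\eta_{1i}\zeta_i\Big|,$$
and define $\tilde M(\zeta)$ likewise on the unlabelled sample. The law of $M(\zeta)$ depends on $\zeta$ only through $\PP(\zeta\neq0)$, and one observation changes $M(\zeta)$ by at most $2/\sqrt n$. Each inner sum has second moment $a=n\PP(\zeta\ne0)/k\ge1/4$ and fourth moment at most $a+3a^2\le7a^2$. By H\"older's inequality, its absolute mean lies between $\sqrt{a/7}$ and $\sqrt a$. Hence
\begin{equation}\label{eq:M}
\sqrt k/6\le\EE M(\zeta)\le\sqrt k.
\end{equation}

\medskip\noindent{\it Step 4: the term $q/\sqrt n$ for $p=1$.} First suppose $\nu\le1/400$. Let $\bb\equiv1$, and let $Y$ be a component of $X$ taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Fix $B\ge\max(1,z)$, to be chosen later, and put $\lambda=z/(4B)$. For $\iota=\pm1$, write $\II_\iota=\II\{Y=-\iota\}$, and take the experts
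$$f_{\iota,\pi}=\iota\,(2Y^2-1-\lambda e_\pi\II_\iota).$$
They are centered, and
$$Yf_{\iota,\pi}=\iota Y+\lambda e_\pi\II_\iota,\qquad f_{\iota,\pi}^2=1-2\lambda e_\pi\II_\iota+\lambda^2\II_\iota.$$
So $Q(\beta)=1/2+r^2j(\rho)$, where $j(\rho)=1+\rho^2(1+\lambda^2/4)\in[1,9/4]$. The term $e_\pi\II_\iota$ lets the fit absorb noise and shifts the estimate in direction $\iota$. The term $2Y^2-1$ makes the fit choose $\iota$ equal to the sign of $G_nY$.

Let $\mu=\EE M(\II_\iota)$, and let $H$ be as in (\ref{eq:env1}), with $q_0=k$. Define
$$\bar H=H+\sum_\iota\Big\{|M(\II_\iota)-\mu|+|M(\eta_0\II_\iota)-\mu|+(\tilde M(\II_\iota)-\sqrt k)_+\Big\}+\sum_\zeta\big(|G_n\zeta|+|\tilde G_N\zeta|\big),$$
where $\zeta$ runs over $Y,Y^2,\eta_0,\eta_0Y,\eta_0Y^2$. Then $\bar H$ is regular, with constants independent of $B$. Assume $k_B\le k\le c_B\sqrt n$, with $k_B\ge B^2$ large and $c_B$ small in terms of $B$.

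Work on the event $\{\bar H\le B,\ |S|\ge z/2\}$, where $|S|=\sqrt2|G_nY|$. Write $M=G_n(e_\pi\II_\iota)$, so that $|M|\le\mu+B\le2\sqrt k$. Uniformly over $\phi=\eta_0+\rho f_{\iota,\pi}$,
\begin{align*}
G_n\phi&=-\iota\rho\lambda M+O(B),\qquad|\tilde G_N\phi|\le\lambda\sqrt k+O(B),\\
\calJ_1(\phi)&=G_n(Y\phi)-G_nY\,G_n\phi/\sqrt n=G_n(\eta_0Y)+\rho(\iota G_nY+\lambda M)+O(k/\sqrt n),\\
\calJ_2(\phi)&=P_n\phi^2-(P_n\phi)^2=j(\rho)+O(\sqrt{k/n}).
\end{align*}
Therefore
\begin{equation}\label{eq:score}
\calJ_1/\sqrt{\calJ_2}=j(\rho)^{-1/2}\big\{G_n(\eta_0Y)+\rho(\iota G_nY+\lambda M)\big\}+O(k/\sqrt n).
\end{equation}
Taking $\rho=1$ and the best $\pi$ shows that the maximum is at least $\frac23\lambda\mu-O(B)>0$, so (\ref{eq:erm}) applies. For $k\ge k_B$, any maximizer therefore satisfies
$$\hat\rho\hat M\ge0.6\mu\ge\sqrt k/10,\qquad\hat\rho\ge1/2,\qquad\hat r\ge\lambda\sqrt{k/n}/25.$$

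We claim that $\hat\iota=\mathrm{sign}(G_nY)$. If not, keep $\hat\rho$, reverse $\hat\iota$, and choose the best $\pi$. We have $|M(\II_1)-M(\II_{-1})|\le B$ and $2|G_nY|-\lambda B\ge z/4$. So (\ref{eq:score}) increases by at least $z/12-O(k/\sqrt n)>0$, a contradiction.

Now $-\sqrt n\,\hat\Psi(\theta_*)=G_nY+\hat r(\sqrt\nu\,\tilde G_N\hat\phi-G_n\hat\phi)$. Multiplying by $\hat\iota$ gives
$$\sqrt n|\hat\Psi(\theta_*)|\ge|G_nY|+\hat r\big\{\lambda\sqrt k/10-\lambda\sqrt k/20-O(B)\big\}.$$
Also $\hat\sigma_1\le\hat v_{*,1}+5\hat r$. Hence, on our event,
\begin{equation}\label{eq:gain}
T_1\ge|S|-z-z|W-1|+\gamma_1,\qquad\gamma_1:=\frac{\lambda^2k}{1000\sqrt n}\le\frac z2.
\end{equation}
To handle the remaining outcomes, set
$$\Delta'=z|W-1|+C'\frac k{\sqrt n}(1+\bar H)^4\min\{1,(\bar H-B+1)_+\},$$
with $C'$ large and independent of $B$. Then $|S|-\Delta'>z-\gamma_1$ implies $T_1>0$. This follows from (\ref{eq:gain}) if $\bar H\le B$, and from (\ref{eq:env1}) if $\bar H>B$. The two events $\{\pm S-\Delta'>z-\gamma_1\}$ are disjoint. By (F3), (\ref{eq:reg}) and (\ref{eq:W}), in which $\omega=0$,
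$$\PP(T_1>0)\ge2\bar\Phi(z-\gamma_1)-\frac{C+Cke^{-cB^2}}{\sqrt n}\ge\alpha+\frac k{\sqrt n}\Big(\frac c{B^2}-Ce^{-cB^2}-\frac Ck\Big).$$
Choose $B$ large, then $k_B$ large, and take $k=\min\{q,\lfloor c_B\sqrt n\rfloor\}$. This gives $1-\alpha-\Pi\ge c\min\{1,q/\sqrt n\}$.

If $\nu\sqrt n$ exceeds a large constant, (\ref{eq:nu}) gives $1-\alpha-\Pi\ge c\nu/2$; this includes the case $\nu>1/400$. Otherwise $\nu\le C\min\{1,q/\sqrt n\}$. This proves (i).

\medskip\noindent{\it Step 5: the term $q^2L/n$ for $p\ge2$.} Let $p'=\lfloor p/2\rfloor$, $\lambda=1/100$ and $Y\equiv1/\lambda$. Let $X$ also contain independent Rademacher variables $a_1,\dots,a_{p'}$, and give $\bb$ the coordinates $b_{s,\pm}=(\pm\lambda a_s-1)/\sqrt{2p'}$. If $p$ is odd, replace one coordinate by two copies scaled by $2^{-1/2}$. This changes neither $Q_n$ nor the studentized statistics. Take the experts $f_\pi=e_\pi$. Then
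$$-\sqrt{2p'}\,m_{\beta,s,\pm}=F_\beta\pm a_s(1-\lambda F_\beta)-1/\lambda.$$
The cross terms cancel within each pair of coordinates. So $Q(\beta)=1+(1+\lambda^2)r^2(1+\rho^2)$ and, with $\var_n$ the variance under $P_n$,
$$\calJ_1(\phi)=\lambda\Big\{G_n\phi-\frac1{p'}\sum_sG_na_s\cdot P_n(a_s\phi)\Big\},\qquad\calJ_2(\phi)=\var_n(\phi)+\frac{\lambda^2}{p'}\sum_s\var_n(a_s\phi).$$

Let $s^*$ be the first index maximizing $G_na_s$, and write $a=a_{s^*}$. For a large constant $B$, the following hold together with probability at least $1-\gamma$:
\begin{itemize}
\item[(1)] $G_na\ge z-B/z$;
\item[(2)] $M(1)$, $M(\eta_0)$ and $M(a)$ lie in $[\sqrt k/6-B,\sqrt k+B]$;
\item[(3)] $|G_n\eta_0|$, $|G_n(a\eta_0)|$, $\frac1{p'}\sum_s|G_na_s|$ and $|\tilde G_N\{\hat\phi(1-\lambda a)\}|$ are at most $B$.
\end{itemize}
For (1), fix a large $B_1$. If $z^2\ge B_1$, then (F2), (\ref{eq:mills}) and (\ref{eq:L}) give $\PP(G_na_s>z-B_1/z)\ge ce^{B_1/2}/p$, and these $p'$ events are independent. If $z^2<B_1$, apply Chebyshev's inequality to $G_na_1$ and take $B\ge2B_1^{3/2}$. For (2), note that $s^*$ is independent of the samples of $(\eta_0,\eta_1,I)$. So all three variables have the law of $M(1)$, and (\ref{eq:M}) and McDiarmid's inequality apply. The variables in (3) have bounded second moments; for the last one, condition on the labelled data.

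Take $k=\lceil B_2\sqrt{n/L}\rceil$, with $B_2$ large in terms of $B$ and $C_1$. This is at most $q$ if $q^2L\ge B_2^2n$. By (\ref{eq:L}), $k\ge B_2L/\sqrt{C_1}$, and $k/n$ is small for large $n$. On the event (1)--(3), uniformly in $\phi$,
$$\calJ_1(\phi)/\lambda=G_n\phi+O(B)=O(\sqrt k),\qquad\tfrac12\le1-O(\sqrt{k/n})\le\calJ_2(\phi)\le8,\qquad|G_n(a\phi)|\le\sqrt k+2B.$$
By (\ref{eq:erm}), $\calJ_1(\hat\phi)\ge\frac14\max\calJ_1\ge\lambda\{\sqrt k/24-O(B)\}$. Hence $G_n\hat\phi\ge\sqrt k/25$ and $\hat r\ge c\sqrt{k/n}$. In coordinate $(s^*,+)$,
$$-\sqrt{2p'n}\,\hat\Psi_{s^*,+}(\theta_*)=G_na+\hat r\big\{G_n\hat\phi-\lambda G_n(a\hat\phi)-\sqrt\nu\,\tilde G_N(\hat\phi(1-\lambda a))\big\}\ge z-\frac Bz+\frac{\hat r\sqrt k}{40},$$
while $\sqrt{2p'}\,\hat\sigma_{s^*,+}\le1+1/n+3\hat r$. Since $k/L$ is large, $3z\le\sqrt k/80$. The rescaled statistic therefore exceeds its threshold by at least
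$$\frac{ck}{\sqrt n}-\frac Bz-\frac zn\ge\frac{cB_2-CB}{\sqrt L}>0.$$
So the coverage is at most $\gamma$.

Finally, if $E\ge C_\gamma$, then either $L^3\ge C_1n$, or (\ref{eq:L}) holds and one of $L\nu$ and $q^2L/n$ is large. Steps 1, 2 and 5 cover these cases, which proves (ii). \qed

\end{document}
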